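\documentclass[twocolumn,10pt,final,conference]{IEEEtran}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\II}{\mathbb{I}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\RR}{\mathbb{R}}

\title{Almost-Global Geometric PID Control of Coupled Mechanical Systems: Hoop and Spherical Robots on an Unknown Incline}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\allowdisplaybreaks

\begin{abstract}
This paper gives almost-global geometric PID controllers for underactuated systems made of an output system and an actuator with compact configuration space. The first controller applies when the output system is fully actuated, the forces grow at most quadratically with velocity, and the zero dynamics gain no energy. It has one self-tuning gain, and uses no model, no uncertainty bound and no actuator measurement. It keeps all velocities bounded and regulates the output from almost every initial state, exponentially if the gain law has a time weight. The second controller has constant gains and allows unbounded zero dynamics. It applies to compact families of translation-invariant systems whose actuator is fully actuated and satisfies a steering condition. It brings both subsystems to rest from almost every initial state, with local exponential stability. As a consequence, one smooth controller makes a pendulum-driven hoop, or a sphere with an isotropic shell, track a constant-velocity reference almost globally. This holds over any compact set of parameters and slopes below the static climbing limit. Above that limit, tracking with bounded actuator velocity is impossible.
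\end{abstract}

\section{Introduction}
A rolling robot moves by displacing a mass inside its shell. One torque acts on both bodies, so any effort spent on the position of the shell also excites the mechanism that drives it. Since that mechanism may turn through large angles, geometric methods are appropriate. Geometric PD control goes back to \cite{Kod}. Integral action was added in \cite{MB,ZSL} and extended to constrained systems in \cite{NH}. These results assume that every admissible direction is actuated.

Madhushani, Maithripala and Berg \cite{MMB} carried geometric PID control over to an \emph{output system} and an \emph{actuator} that share an input. Their Theorem~1 assumes that the interaction forces vanish when the output system is at rest, and that the zero dynamics have a globally defined potential. For constant disturbances it asserts almost-semi-global, locally exponential convergence of the output. The gains depend on a compact set of initial states, and the actuator velocity is only claimed to be bounded. The companion paper \cite{Sphere} gives results of the same type for spherical robots.

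To our knowledge these remain the strongest results for this class. Passivity-based PID control gives global results for some underactuated systems, but uses the model and restricts the inertia \cite{RDO}. Classical PID with scalar gains can fail globally even under full actuation \cite{ZZG}. Funnel control needs no model, but assumes bounded-input bounded-output internal dynamics \cite{BIR}. A frictionless actuator need not have that property, because a bounded motion of the output system can keep feeding it energy.

We control this energy through the \emph{length} of the path followed by the output system. A single adaptive gain bounds the length in advance, whatever the plant. \emph{Our first contribution is one controller that gives almost-global output regulation and bounded velocities for every system in the class of \cite{MMB} on compact manifolds, and for a larger class that needs no feedback regularization.} We also show that no constant gains make the controller of \cite{MMB} almost global on its class.

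The potential hypothesis fails for a hoop on any nonzero slope, as we show in Section~\ref{sec:dyn}. \emph{Our second contribution removes that hypothesis for translation-invariant systems with a steering condition, and gives convergence of the actuator as well as the output with constant gains.} \emph{Our third contribution is almost-global constant-velocity tracking for uncertain hoops and isotropic spheres, on compact ranges of slopes that may come arbitrarily close to the largest possible one.}

Several ingredients are borrowed. The combined position and velocity error is as in \cite{SL}, and integrating the PD command was proposed in \cite{ZSL}. Monotone adaptive gains come from \cite{BW}, and gains that diverge as a bound is approached come from funnel control \cite{BIR}. The finite length of gradient curves is a theme of {\L}ojasiewicz \cite{Loj}. Our change of actuator velocity is a standard normal-form step \cite{OS}. The second controller uses Teel's nested saturations and asymptotic gains \cite{Teel} in an inner--outer arrangement familiar from aerial vehicles \cite{RM}.

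Section~\ref{sec:gen} states the two general theorems. Section~\ref{sec:dyn} derives the robot equations, and Section~\ref{sec:track} solves the tracking problem. The theorems are proved in the Appendix, without using any result of \cite{MMB}.

\section{Interconnected Mechanical Systems}\label{sec:gen}
The output system evolves on a manifold $G_s$ and the actuator on a compact manifold $G_a$, with velocities $v_s=\dot g_s$ and $v_a=\dot g_a$. Manifolds have no boundary. The designer chooses any Riemannian metric on $G_s$. We use it to identify vectors with covectors, and write $D/dt$ for its covariant derivative. The plants have the form
\begin{align}
\II_s\frac{Dv_s}{dt}&=f_s+\tau_u,\label{eq:s}\\
\nabla^a_{v_a}v_a&=-\mathrm{grad}_aV_a+f_a+K\frac{Dv_s}{dt}.\label{eq:a}
\end{align}
The function $V_a$ and the linear maps $\II_s,K$ depend smoothly on $(g_s,g_a)$, and $\langle\II_sv,v\rangle>0$ for $v\ne0$. The actuator metric $\langle\cdot,\cdot\rangle_a$ may depend smoothly on $g_s$. Its Levi-Civita connection $\nabla^a$ and gradient are taken with $g_s$ frozen. The forces $f_s,f_a$ are continuous functions of time and of the plant state, and are Lipschitz on compact sets of states, uniformly in time. Put $\rho=1+|v_s|^2+|v_a|_a^2$.

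\begin{assumption}\label{as:1}
For $g_s$ in any compact set there is a constant $C$ such that
\[
|f_s|+|f_a|_a\le C\rho,\qquad \langle f_a,v_a\rangle_a\le C|v_s|\rho .
\]
\end{assumption}

Thus the actuator gains no energy while the output system is at rest. We call a plant \emph{regular} if also $|f_s-\Delta_s(g_s)|\le C|v_s|\rho$ for some smooth field $\Delta_s$.

The systems of \cite{MMB} are
\begin{align*}
\II_s\nabla^s_{v_s}v_s&=\tau_s+\Delta_s+\tau_u,\\
\II_a\nabla^a_{v_a}v_a&=\tau_P+\tau_a+\Delta_a+B\tau_u,
\end{align*}
where $\tau_s,\tau_a$ are quadratic in the velocities and vanish at $v_s=0$, and $\tau_P+\Delta_a-B\Delta_s=-dV_a$. The difference $\nabla^s_{v_s}v_s-Dv_s/dt$ is quadratic in $v_s$. Eliminating $\tau_u$ from the second equation therefore gives a regular plant satisfying Assumption~\ref{as:1}, with $K=\II_a^{-1}B\II_s$.

Assumption~\ref{as:1} also covers every simple mechanical system on $G_s\times G_a$ with inputs on the factor $G_s$, with any metric and any potential. Indeed, (\ref{eq:a}) is then the Euler--Lagrange equation for $g_a$, every term of $f_a$ contains $v_s$, and $\II_s$ is a Schur complement of the inertia. Any bounded continuous function of time may be added to the input. These plants are usually not regular.

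Let the output $y:G_s\to G_y$ be a surjective submersion. Let $V_y\ge0$ be a Morse function whose only local minimum is $y_0$, with $V_y(y_0)=0$. Set $V=V_y\circ y$ and $\eta=\mathrm{grad}\,V$. We require that $V$ be proper and that $|\eta|\le C(1+V)$; both are automatic if $G_s$ is compact. Let $\nu>0$ be the smallest positive eigenvalue of the Hessian of $V$ along $y^{-1}(y_0)$.

\subsection{Self-Tuning PID Control}
Fix a smooth $\chi:G_s\to[0,1]$ that vanishes near $y^{-1}(y_0)$ and equals one near all other critical points of $V$. With $\sigma=v_s+\eta$, the controller is
\begin{align}
\tau_u&=-k^2\sigma-v_I,\qquad \frac{Dv_I}{dt}=k_Ik^2\sigma,\label{eq:pid}\\
\dot k&=e^{\lambda t}k^2|\sigma|+\chi(g_s)\,k\log(1+k).\label{eq:k}
\end{align}
It measures only $(g_s,v_s)$ and contains no plant data. It is time invariant when $\lambda=0$. The first term of (\ref{eq:k}) bounds the length of the motion. The second ensures that an oscillating actuator cannot stabilize an unwanted critical point.

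\begin{theorem}\label{th:1}
Choose any $k_I>0$ and $0\le\lambda<\min\{k_I,\nu\}$. For every plant (\ref{eq:s})--(\ref{eq:a}) satisfying Assumption~\ref{as:1}, the controller (\ref{eq:pid})--(\ref{eq:k}) with $k(0)>0$ has the following properties.
\begin{enumerate}
\item Every solution exists for all $t\ge0$, has $v_s,v_a,v_I$ bounded, and satisfies
\begin{equation}\label{eq:budget}
\int_0^\infty e^{\lambda t}|v_s+\eta|\,dt\le\frac1{k(0)}.
\end{equation}
Moreover $v_s\to0$, and $g_s$ converges to a critical point of $V$. The input is bounded if $\lambda=0$ or the plant is regular.
\item For almost every initial state of the closed loop, $e^{\lambda t}\,\mathrm{dist}(y,y_0)\to0$.
\item If the plant is regular, then along the solutions in 2) the gain $k$ has a finite limit and $e^{\lambda t}(|v_s|+|\tau_u+\Delta_s|)\to0$.
\item Let the plant be regular and $\lambda=0$. For each compact set of initial values of $(g_s,v_s,g_a,v_a,v_I)$ there is $k_0$ such that the errors in 2) and 3) decay exponentially whenever $k(0)\ge k_0$.
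\end{enumerate}
\end{theorem}

Any rate $\lambda$ can be prescribed by scaling $V_y$ and $k_I$. Part 2) gives exact convergence under persistent input disturbances, for which \cite{MMB} asserts convergence to a neighborhood. The next result shows that the controller of \cite{MMB} had to be changed.

\begin{proposition}
Let $G_s=G_a=\mathbb S$ be the circle, and consider the plant $\dot v_s=\dot v_a=v_s(v_a-v_s)+\tau_u$, which is in the class of \cite{MMB}. Apply $\tau_u=-k_p\eta-k_dv_s-k_Iv_I$, $\dot v_I=\eta$, with any constant positive gains. Then $v_s$ is unbounded for almost every initial state with $v_a-v_s>k_d$.
\end{proposition}
\begin{IEEEproof}
The quantity $w=v_a-v_s$ is constant. For fixed $w>k_d$ the flow in $(g_s,v_s,v_I)$ has constant divergence $w-k_d>0$. The points whose forward orbits stay in a given compact set form a forward invariant set of finite volume, so this volume is zero. If $v_s$ is bounded, integrating its equation bounds the integral of $v_I$ over every unit interval. Since $\dot v_I$ is bounded, $v_I$ is then bounded too. Fubini's theorem in $w$ completes the proof.
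\end{IEEEproof}

\subsection{Nested PID Control Without an Actuator Potential}
We now drop Assumption~\ref{as:1}. Let the output be $z\in\RR^n$, and let $G_a$ be compact and connected. Consider the translation-invariant systems
\begin{align}
\ddot z&=F(g_a)+K(g_a)\nabla^a_{v_a}v_a+Q(g_a)(v_a,v_a),\label{eq:z}\\
\II_a\nabla^a_{v_a}v_a&=\tau_P(g_a)+B(g_a)\tau_u.\label{eq:act}
\end{align}
Here $\II_a$ is a Riemannian metric with connection $\nabla^a$, $K$ is linear and $Q$ is bilinear. The input $\tau_u$ is tangent to $G_a$, and $\langle Bv,v\rangle>0$ for $v\ne0$. The plant is only known to lie in a family $\mathcal P$ whose coefficients form a compact set in the $C^\infty$ topology.

Fix a chart $\theta$ on $G_a$ whose range contains the closed ball $|\theta|\le3$. Fix a smooth command map $\vartheta:\RR^n\to\{|\theta|\le2\}$ with bounded first and second derivatives. Our steering condition says that moving the command away from an unknown trim value accelerates the output in roughly the same direction.

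\begin{assumption}\label{as:2}
There is $c_0>0$ such that each plant in $\mathcal P$ has a point $\psi_*$ with
\[
F(\vartheta(\psi))\cdot(\psi-\psi_*)\ge c_0|\psi-\psi_*|\min\{|\psi-\psi_*|,1\}
\]
for all $\psi\in\RR^n$.
\end{assumption}

Choose a Morse function $V_0$ on $G_a$ that has one local minimum and equals $|\theta|^2/2$ on $|\theta|\le3$. To see that one exists, recall that every compact connected manifold has a Morse function with one local minimum \cite{Morse}. Any two embeddings of a closed ball of full dimension differ by a diffeomorphism, up to a reflection \cite{Palais}. Apply this to a rescaled Morse chart at the minimum.

Let $\eta_0$ be the gradient of $V_0$ for a metric that is Euclidean on $|\theta|\le3$. Let $\varpi:G_a\to[0,1]$ be smooth, equal to one on $|\theta|\le5/2$, and supported in $|\theta|<3$. Reading $\vartheta(\psi)$ as a constant vector field in the chart, set
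\begin{align}
\tau_u&=-k\big(v_a+\eta_0-\varpi\,\vartheta(\psi)\big),\quad \psi=-\gamma(\dot z+\xi),\label{eq:in}\\
\dot\xi&=\varepsilon\tanh(\dot z+\varepsilon^2\tanh z),\label{eq:out}
\end{align}
where $\tanh$ acts on each component. This feedback is smooth, time invariant and globally defined. For small errors, $\psi$ is an ordinary PID function of $z$.

\begin{theorem}\label{th:2}
Under Assumption~\ref{as:2} there are constants $k,\gamma,\varepsilon>0$ for which (\ref{eq:in})--(\ref{eq:out}) has the following properties for every plant in $\mathcal P$.
\begin{enumerate}
\item Every solution exists for all $t\ge0$, with $v_a$ and $\tau_u$ bounded.
\item The closed loop has a locally exponentially stable equilibrium with $z=\dot z=0$ and $v_a=0$. It attracts almost every initial state.
\end{enumerate}
It suffices to take $k$ large, then $\gamma$ small, then $\varepsilon$ small.
\end{theorem}

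\section{Hoop and Sphere Dynamics on an Incline}\label{sec:dyn}
Let $e_g$ point vertically upward, and let the plane have unit normal $e_n$ with $e_n\cdot e_g=\cos\beta$, $0\le\beta<\pi/2$. Write $\Pi$ for the projection onto the plane, and use the subscript $H$ for the horizontal part of a vector. The shell has radius $r$, mass $m_h$, isotropic inertia $\II_h>0$ and angular velocity $\omega$. Its center of mass is its center $o$. As in \cite{MMB}, rolling contact is always maintained, so $\dot o=r\,\omega\times e_n$.

The actuator is a rigid pendulum pivoted at $o$, with mass $m_a$ and positive definite central inertia. It has attitude $R\in SO(3)$, spatial angular velocity $\Omega$, and inertia $\KK(R)$ about $o$. Its center of mass is $o+l\Gamma$, where $\Gamma=-Re_g$ and $0<l\le r$. The motors apply $\tau_u$ to the actuator and $-\tau_u$ to the shell. The hoop is the special case in which all rotations and torques are about one horizontal axis orthogonal to $e_n$.

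Put $M=m_h+m_a$, $J=\II_h+Mr^2$ and $\kappa=m_arl$, so that $\kappa<J$. The contact force is $f=M(\ddot o+ge_g)+m_al\ddot\Gamma$, and the shell obeys $\II_h\dot\omega=-\tau_u-re_n\times f$. Crossing this with $e_n$, and balancing moments on the actuator, gives
\begin{align}
(J/r)\ddot o+\kappa\Pi\ddot\Gamma+rMg\Pi e_g&=e_n\times\tau_u,\label{eq:shell}\\
\tfrac{d}{dt}(\KK\Omega)+m_al\,\Gamma\times(\ddot o+ge_g)&=\tau_u.\label{eq:pend}
\end{align}

Eliminating $\ddot o$ yields an equation of the form (\ref{eq:act}), with
\begin{align*}
\langle\II_a\Omega,\Omega\rangle&=\KK\Omega\cdot\Omega-(\kappa^2/J)|\Pi\dot\Gamma|^2,\\
B\tau_u&=\tau_u-(\kappa/J)\,\Gamma\times(e_n\times\tau_u).
\end{align*}
Here we used that $\Gamma\times\Pi\ddot\Gamma$ is the Euler--Lagrange expression of $\frac12|\Pi\dot\Gamma|^2$. The metric is positive definite because $\kappa^2/J<m_al^2$. Also $Bv\cdot v\ge(1-\kappa/J)|v|^2$.

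Let $o_{\rm ref}(t)$ move with constant velocity in the plane traced by $o$. The tracking error is determined by $z=(o-o_{\rm ref})_H$. Eliminating $\tau_u$ from (\ref{eq:shell})--(\ref{eq:pend}) and taking horizontal parts gives
\begin{equation}\label{eq:hor}
A\ddot z=m_agl\cos\beta\,(\Gamma_H-d)+\tfrac{d}{dt}(L\Omega),
\end{equation}
where
\begin{align*}
A&=J/r+m_al\,e_n\cdot\Gamma>0,\qquad d=-\frac{Mr}{m_al}(e_n)_H,\\
L\Omega&=\big(e_n\times\KK\Omega-\kappa\Pi(\Omega\times\Gamma)\big)_H .
\end{align*}
This has the form (\ref{eq:z}), and $|d|=Mr\sin\beta/(m_al)$.

We can now see why a potential hypothesis excludes slopes. Take a hoop with $\KK>\kappa$, which is the condition for $z$ to have relative degree two everywhere. Write $\Gamma_H=\sin\phi$, with the uphill direction positive, and $b=\KK-\kappa\cos(\phi-\beta)$. The zero dynamics are
\[
\tfrac{d}{dt}(b\dot\phi)=m_agl(d-\sin\phi).
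\]
Over each forward revolution, $\frac12(b\dot\phi)^2$ changes by
\[
m_agl\!\int_0^{2\pi}\! b\,(d-\sin\phi)\,d\phi=\pi m_agl(2\KK d+\kappa\sin\beta).
\]
This is positive for every $\beta>0$, so fast forward rotations are unbounded. Hence neither Assumption~\ref{as:1} nor the hypothesis of \cite{MMB} holds.

\section{Position Tracking for the Hoop and the Sphere}\label{sec:track}
Use exponential coordinates $\theta$, $|\theta|<\pi$, for $R$. For horizontal $\psi$ define
\begin{equation}\label{eq:cmd}
\vartheta(\psi)=\frac{\arctan|\psi|}{|\psi|}\,\psi\times e_g .
\end{equation}
The controller then measures $z$, $\dot z$, $\Omega$, and the attitude $R$ relative to an earth-fixed frame with a vertical axis. It uses neither the angle nor the direction of the slope.

\begin{corollary}
Consider the hoop or the sphere of Section~\ref{sec:dyn}, with a constant-velocity reference.
\begin{enumerate}
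\item Take any compact set of robot parameters and normals $e_n$ on which $Mr\sin\beta<m_al$. One controller (\ref{eq:in}), (\ref{eq:out}), (\ref{eq:cmd}) works for the whole set: from almost every initial state, $o-o_{\rm ref}$, $\dot o-\dot o_{\rm ref}$, $\Omega$ and $\Gamma_H-d$ tend to zero exponentially, and $\omega$ has a finite limit.
\item If $Mr\sin\beta>m_al$, no input achieves $\dot o-\dot o_{\rm ref}\to0$ with $\Omega$ bounded, from any initial state.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
1) At the attitude $\vartheta(\psi)$ we have $\Gamma_H=P(\psi)$, where $P(\psi)=\psi/\sqrt{1+|\psi|^2}$. Put $\psi_*=d/\sqrt{1-|d|^2}$, which is bounded over the parameter set. By (\ref{eq:hor}), $F(\vartheta(\psi))$ is $P(\psi)-P(\psi_*)$ times a uniformly positive scalar. The Jacobian of $P$ is symmetric and at least $(1+|\psi|^2)^{-3/2}I$. Integrating it along the segment from $\psi_*$ to $\psi$ verifies Assumption~\ref{as:2}, so Theorem~\ref{th:2} applies. At the equilibrium $F=0$, that is, $\Gamma_H=d$.

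Only the spin $e_n\cdot\omega$ is not determined by $\dot o$. It obeys $\II_he_n\cdot\dot\omega=-e_n\cdot\tau_u$. By (\ref{eq:pend}), $\tau_u$ converges exponentially to $m_agl\,d\times e_g$, which is orthogonal to $e_n$. So the spin converges.

2) Here $|d|>1$. If $\dot z\to0$ and $\Omega$ is bounded, then $A\dot z-L\Omega$ is bounded. Its derivative is $\dot A\dot z+m_agl\cos\beta(\Gamma_H-d)$. The component along $-d$ eventually exceeds a positive constant, which is a contradiction.
\end{IEEEproof}

\section{Conclusions}
With one self-tuning gain, geometric PID control regulates the interconnected systems of \cite{MMB} almost globally and without a model. For rolling robots on slopes, a nested controller with constant gains stabilizes the position and the actuator together, up to the static climbing limit.

Some restrictions remain. The gain (\ref{eq:k}) never decreases and may diverge for plants that are not regular, and we have not treated measurement noise. The gains in Theorem~\ref{th:2} are not optimized. The corollary does not cover accelerating references, the limiting slope itself, or the unequal shell inertias and momentum actuators considered in \cite{Sphere}.

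\appendix
Below, $C$ and $c$ denote positive constants that may change from line to line. Differential inequalities for norms hold for almost every $t$.

\subsection{Perturbed Gradient Flows}
\begin{lemma}\label{lem:len}
Let $V$ and $\eta$ be as in Section~\ref{sec:gen}, and let $\mathcal K\subset G_s$ be compact. There is $C$ such that every $C^1$ curve $g:[0,T]\to\mathcal K$ with $\dot g=-\eta+\sigma$ satisfies
\[
\int_0^T|\eta|\,dt\le C\Big(1+\int_0^T|\sigma|\,dt\Big).
\]
\end{lemma}
\begin{IEEEproof}
Let $H$ be the Hessian of $V$. The field $\eta$ is orthogonal to $\ker dy$. At a critical point, $H$ is injective on $(\ker dy)^\perp$, because $y$ is a submersion and $V_y$ is Morse. So $|H\eta|\ge c|\eta|$ near the critical points in $\mathcal K$, while $|\eta|\ge c$ on the rest of $\mathcal K$. Hence
\begin{equation}\label{eq:coer}
|H\eta|^2/|\eta|+|\eta|^2\ge c|\eta|\quad\text{where }\eta\ne0 .
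\end{equation}
Let $\Psi=\langle H\eta,\eta\rangle/|\eta|$, extended by zero. It is locally Lipschitz. Since $D\eta/dt=-H\eta+H\sigma$, where $\eta\neq0$ we have
\begin{align*}
\dot\Psi&=-\frac{2|H\eta|^2}{|\eta|}+\frac{\langle H\eta,\eta\rangle^2}{|\eta|^3}+O(|\eta|^2+|\sigma|)\\
&\le-|H\eta|^2/|\eta|+C(|\eta|^2+|\sigma|).
\end{align*}
At almost every time with $\eta=0$ we have $\dot\Psi=0$. Also $\dot V\le-|\eta|^2+C|\sigma|$. For a large constant $a$, (\ref{eq:coer}) gives $\frac{d}{dt}(\Psi+aV)\le-c|\eta|+C|\sigma|$. Integrate, and use that $\Psi+aV$ is bounded on $\mathcal K$.
\end{IEEEproof}

For two curves, $\delta$ denotes the difference of corresponding quantities at the same time.

\begin{lemma}\label{lem:cone}
Let $\eta$ be a smooth gradient field, with a zero at which the Hessian has a negative eigenvalue. There are $\mu>0$ and coordinates $x=(x_u,x_c)$ centered there, with $\dim x_u\ge1$, such that the following holds in every small enough ball $U$. Suppose two curves $\dot x_i=-\eta(x_i)+\sigma_i$ stay in $U$ for $t\ge T$. If a locally absolutely continuous $\Theta\ge0$ satisfies
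\begin{equation}\label{eq:cone}
\dot\Theta\le\mu|\delta x|-2|\delta\sigma|\qquad(t\ge T),
\end{equation}
then $|\delta x_u|\le|\delta x_c|+\Theta$ at time $T$.
\end{lemma}
\begin{IEEEproof}
Take normal coordinates that diagonalize the Hessian $H_0$ at the zero, with $H_0\le-4\mu$ on $x_u$ and $H_0\ge0$ on $x_c$. On a small ball, $\eta(x)-H_0x$ has Lipschitz constant at most $\mu/2$. Then $\Lambda=|\delta x_u|-|\delta x_c|$ satisfies
\begin{align*}
\dot\Lambda&\ge4\mu|\delta x_u|-\mu|\delta x|-2|\delta\sigma|\\
&\ge2\mu\Lambda+\mu|\delta x|-2|\delta\sigma|.
\end{align*}
So $\Phi=\Lambda-\Theta$ satisfies $\dot\Phi\ge2\mu\Phi$. As $\Phi$ is bounded above, $\Phi(T)\le0$.
\end{IEEEproof}

We will use Lemma~\ref{lem:cone} to place a set of states at time $T$ in a Lipschitz graph of positive codimension. The time-$T$ map of a locally Lipschitz equation has a locally Lipschitz inverse. The corresponding initial states therefore form a null set.

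\subsection{Proof of Theorem \ref{th:1}}
\emph{Step 1: finite length.} Work on the maximal interval of existence. By (\ref{eq:k}), $\frac{d}{dt}(-1/k)\ge e^{\lambda t}|\sigma|$, which gives (\ref{eq:budget}) on that interval. Since $\dot V\le|\eta||\sigma|\le C(1+V)|\sigma|$, the function $V$ is bounded, and $g_s$ stays in a compact set. Lemma~\ref{lem:len} then gives
\begin{equation}\label{eq:L1}
\int(|\sigma|+|\eta|+|v_s|)\,dt\le C .
\end{equation}

\emph{Step 2: bounded velocities.} Put
\[
p=\II_s\sigma,\qquad q=v_I+k_Ip,\qquad w=v_a-Kv_s .
\]
With $h=f_s+\II_sHv_s+(D\II_s/dt)\sigma+k_Ip$, the closed loop gives
\begin{align}
\frac{Dp}{dt}&=-k^2\II_s^{-1}p-q+h,\qquad \frac{Dq}{dt}=k_I(h-q),\label{eq:pq}\\
\nabla^a_{v_a}w&=-\mathrm{grad}_aV_a+f_a+O\big(|v_s|(|v_s|+|v_a|_a)\big).\label{eq:w}
\end{align}
The remainder in (\ref{eq:w}) is a smooth function of the plant state. The gain $k$ does not occur in the equations for $q$ and $w$.

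Let $E=\frac12|w|_a^2+V_a+C_0$, with $C_0$ chosen so that $E\ge1$. Then $N=|p|^2+E$ is comparable to $\rho$, and $|h|\le CN$. By (\ref{eq:w}) and Assumption~\ref{as:1},
\[
\dot E=\langle f_a,v_a\rangle_a+O(|v_s|\rho)\le C|v_s|N .
\]
From (\ref{eq:pq}),
\begin{equation}\label{eq:norms}
\tfrac{d}{dt}|p|\le-ck^2|p|+|q|+|h|,\quad \tfrac{d}{dt}|q|\le k_I(|h|-|q|).
\end{equation}
Let $N^*(t)=|q(0)|+\sup_{[0,t]}N$. The second inequality gives $|q|\le CN^*$, and so $\dot N\le C(|p|+|v_s|)N^*$. Hence
\[
N^*(t)\le N^*(0)+C\int_0^t(|p|+|v_s|)N^*\,dt' .
\]
By (\ref{eq:L1}) and Gronwall's inequality, $N^*$ is bounded. So are $v_s,v_a,v_I,q$ and $h$. The bounds are uniform when $k(0)\ge1$ and the other initial values lie in a compact set.

\emph{Step 3: existence and convergence.} Integrating (\ref{eq:norms}) gives $\int_0^tk^2|\sigma|\le C(1+t)$. Since
\[
\tfrac{d}{dt}\log(1+k)\le e^{\lambda t}k^2|\sigma|+\log(1+k),
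\]
$k$ is bounded on bounded intervals, and the solution exists for all $t\ge0$. The function $|p|$ is integrable and its derivative is bounded above, so $p\to0$. By (\ref{eq:L1}), $g_s$ converges to a point where $\eta=0$. Thus $v_s\to0$.

Call the solution \emph{exceptional} if its limit is not in $y^{-1}(y_0)$. In that case $\chi=1$ eventually, so $\frac{d}{dt}\log k\ge\log(1+k)$. Then $\log k$ grows at least exponentially, and in particular
\begin{equation}\label{eq:fast}
k(t)\ge e^{t^2}\quad\text{for all large }t .
\end{equation}

\emph{Step 4: solutions that are not exceptional.} Fix $\nu'\in(\lambda,\nu)$. For large $t$ we have $\chi=0$ and, since $\eta\perp\ker dy$,
\begin{equation}\label{eq:e1}
\tfrac{d}{dt}|\eta|\le-\nu'|\eta|+C|p| .
\end{equation}
By (\ref{eq:budget}), $e^{\lambda t}|\eta|$ is integrable and tends to zero. Near $y^{-1}(y_0)$, $|\eta|$ is comparable to $\mathrm{dist}(y,y_0)$. This gives the rate in 2).

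For a regular plant put $\tilde q=q-\Delta_s$. Both $h-\Delta_s$ and $D\Delta_s/dt$ are $O(|\eta|+|p|)$, so (\ref{eq:pq}) gives
\begin{align}
\tfrac{d}{dt}|\tilde q|&\le-k_I|\tilde q|+C(|\eta|+|p|),\label{eq:e2}\\
\tfrac{d}{dt}|p|&\le-ck^2|p|+|\tilde q|+C(|\eta|+|p|).\label{eq:e3}
\end{align}
As $\lambda<k_I$, the function $e^{\lambda t}|\tilde q|$ is integrable and tends to zero. Multiplying (\ref{eq:e3}) by $e^{\lambda t}$ and integrating now shows that $e^{\lambda t}|p|\to0$ and $\int e^{\lambda t}k^2|p|<\infty$. So $k$ converges. Since $\tau_u+\Delta_s=-k^2\sigma-\tilde q+k_Ip$, part 3) follows.

For 4), the constants in (\ref{eq:e1})--(\ref{eq:e3}) are uniform by Step 2. Choose $a>0$ small and then $k_0$ large. These inequalities then show that $|\eta|+a|\tilde q|+a^2|p|$ decays exponentially.

\emph{Step 5: bounded input.} By (\ref{eq:norms}), $Y=k^2|p|$ satisfies
\[
\dot Y\le k^2\big(C-(c-2\dot k/k^3)Y\big).
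\]
So $Y$ is bounded if $\dot k/k^3\to0$. This holds for exceptional solutions by (\ref{eq:fast}). It holds for the others when $\lambda=0$, since $\sigma\to0$ and $\chi=0$ eventually. In the remaining case the plant is regular and $k$ is bounded by Step 4. This completes 1).

\emph{Step 6: the exceptional solutions form a null set.} Cover the critical points outside $y^{-1}(y_0)$ by countably many relatively compact balls $U$ from Lemma~\ref{lem:cone}, with $\chi=1$ on each. On $U$, express $p$ and $q$ in an orthonormal frame. Embed $TG_a$ in a Euclidean space and put $\zeta=(q,g_a,w,\log k)$.

By Steps 2, 3 and 5, each exceptional solution has a ball $U$ and an integer $m$ such that, for $t\ge m$,
\[
g_s\in U,\quad |q|+|w|_a+k^2|p|\le m,\quad k\ge e^{t^2}.
\]
It suffices to treat one pair $(U,m)$. Compare two such solutions; constants now depend only on the plant, the controller and $(U,m)$.

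At a given time label them so that $k_1\le k_2$, and write $P=\II_s^{-1}$. For $i=1,2$,
\begin{multline*}
k_1^iP_1p_1-k_2^iP_2p_2=k_1^iP_1\,\delta p\\
+k_2^i\big((k_1/k_2)^iP_1-P_2\big)p_2 .
\end{multline*}
Since $1-(k_1/k_2)^i\le2|\delta\log k|$, the last term is at most $Ck_2^i|p_2|(|\delta x|+|\delta\zeta|)$. Both $k_2^2|p_2|$ and $e^{\lambda t}k_2|p_2|$ are bounded.

Use $i=2$ in the equation for $p$, and $i=1$ in $\frac{d}{dt}\log k=e^{\lambda t}|kPp|+\log(1+k)$. All other terms in the equations for $p$ and $\zeta$ are uniformly Lipschitz in $(x,p,\zeta)$. So $S=|\delta p|+|\delta\zeta|$ satisfies
\[
\dot S\le-(ck_1^2-Ce^{\lambda t}k_1)|\delta p|+C_1(S+|\delta x|).
\]
With $\Theta=e^{-(C_1+1)t}S$, for large $t$ we obtain
\[
\dot\Theta\le e^{-(C_1+1)t}\big(-\tfrac c2e^{2t^2}|\delta p|-S+C_1|\delta x|\big).
\]
Because $|p|\le me^{-2t^2}$, we also have
\[
|\delta\sigma|\le C|\delta p|+Ce^{-2t^2}(|\delta x|+S).
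\]
Hence (\ref{eq:cone}) holds after a time $T$ that does not depend on the two solutions. By Lemma~\ref{lem:cone}, at time $T$ the coordinate $x_u$ is a Lipschitz function of $(x_c,p,\zeta)$ on this set of solutions. Their initial states form a null set, which proves 2). \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{th:2}}
Take $k\ge1$ and $\gamma,\varepsilon\le1$. Constants are uniform over $\mathcal P$ and independent of the initial state. They are independent of the gains unless stated. Define
\[
j=-B^{-1}\tau_P,\quad e=\eta_0-\varpi\vartheta(\psi)+j/k,\quad s=v_a+e,
\]
and $\alpha=\dot\xi$. The closed loop satisfies
\begin{equation}\label{eq:cl}
\II_a\nabla^a_{v_a}v_a=-kBs,\qquad\dot\psi=-\gamma(\ddot z+\alpha).
\end{equation}

\emph{Step 1: the actuator slows down.} Since $e$ is bounded, $\frac{d}{dt}|v_a|_a\le k(C-c|v_a|_a)$. So $v_a$, $\tau_u$ and $\ddot z$ are bounded, which proves 1). Eventually $|v_a|_a\le C$. From then on $|\ddot z+\alpha|\le C_k$, where $C_k$ depends on $k$. We require $\gamma\le1/C_k$, so that $|\dot\psi|\le1$. By (\ref{eq:cl}),
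\begin{equation}\label{eq:sdot}
\tfrac{d}{dt}|s|_a\le-ck|s|_a+C|v_a|_a+C|\dot\psi| .
\end{equation}
Thus, after a finite time,
\begin{equation}\label{eq:slow}
|s|_a\le C/k,\qquad \dot g_a=-\eta_0+\varpi\vartheta(\psi)+O(1/k).
\end{equation}

\emph{Step 2: almost every solution enters $\mathcal B=\{|\theta|\le5/2\}$.} Take disjoint balls $U_i$ from Lemma~\ref{lem:cone} about the nonminimal critical points of $V_0$, all outside $|\theta|\le3$. On $5/2\le|\theta|\le3$ we have $dV_0(\eta_0-\varpi\vartheta)\ge|\theta|(|\theta|-2)>0$.

Suppose that $k$ is large and (\ref{eq:slow}) holds. Then $\mathcal B$ is forward invariant. Also, a passage from half the radius of $U_i$ to its boundary lowers $V_0$ by some $c_1>0$ independent of $k$, because the speed is bounded and $\dot V_0\le-c$ in that annulus. Choose concentric balls $U_i'$ of less than half the radius, on which $V_0$ varies by less than $c_1/2$. Increase $k$ so that $\dot V_0\le-c$ outside $\mathcal B$ and the $U_i'$.

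Between entering $U_i'$ and next leaving $U_i$, the function $V_0$ drops by at least $c_1/2$. Since $V_0$ is bounded, each solution either enters $\mathcal B$ or eventually stays in one $U_i$.

Compare two solutions that stay in $U_i$ and satisfy (\ref{eq:slow}) after an integer time $T$. There $\varpi=0$, and $\dot x=-\eta_0+\sigma$ with $\sigma=s-j/k$. Write $s$ in an $\II_a$-orthonormal frame. Then $\dot s$ equals $-k\II_a^{-1}Bs$ plus a function of $(x,s)$ that is Lipschitz uniformly in $k$. As $k|s|\le C$,
\begin{align*}
\tfrac{d}{dt}|\delta s|&\le-ck|\delta s|+C(|\delta s|+|\delta x|),\\
|\delta\sigma|&\le C|\delta s|+C|\delta x|/k .
\end{align*}
For large $k$, the function $\Theta=k^{-1/2}|\delta s|$ satisfies (\ref{eq:cone}). By Lemma~\ref{lem:cone}, and a countable union over $i$ and $T$, these solutions form a null set. From now on $g_a\in\mathcal B$.

\emph{Step 3: the trim value.} For large $k$, the contraction principle gives a unique solution $\bar\theta(\psi)\in\mathcal B$ of $\theta+j(\theta)/k=\vartheta(\psi)$. It satisfies $|\theta-\bar\theta(\psi)|\le2|e|$ for $\theta\in\mathcal B$. The map $\bar F=F\circ\bar\theta$ differs from $F\circ\vartheta$ by $O(1/k)$ in $C^1(\RR^n)$.

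By Assumption~\ref{as:2}, $\bar F$ points outward on a sphere of radius $C/k$ about $\psi_*$. It therefore has a zero $\bar\psi$ inside. With $\tilde\psi=\psi-\bar\psi$ and $m=\min\{|\tilde\psi|,1\}$, we claim that for large $k$
\begin{equation}\label{eq:Fbar}
\bar F(\psi)\cdot\tilde\psi\ge cm|\tilde\psi|,\qquad|\bar F(\psi)|\le Cm .
\end{equation}
The second bound holds because $\bar F$ is bounded and Lipschitz. For the first, Assumption~\ref{as:2} shows that the symmetric part of $D(F\circ\vartheta)(\psi_*)$ is at least $c_0I$. So that of $D\bar F$ is at least $c_0I/2$ on a ball of fixed radius about $\psi_*$, which gives the bound there. Outside this ball, replacing $(F\circ\vartheta,\psi_*)$ by $(\bar F,\bar\psi)$ changes the radial component by only $O(1/k)$.

\emph{Step 4: the inner loop.} On $\mathcal B$,
\[
\dot e=(I+Dj/k)(s-e)-D\vartheta\,\dot\psi .
\]
Together with (\ref{eq:sdot}), this shows that $W=|e|+k^{-1/2}|s|_a$ satisfies $\dot W\le-W/4+C|\dot\psi|$ for large $k$. Now fix $k$, and let constants depend on it.

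Since $v_a=s-e$ is bounded, (\ref{eq:z}) and (\ref{eq:cl}) give $|\ddot z-\bar F(\psi)|\le CW$. By (\ref{eq:Fbar}),
\begin{align*}
\tfrac{d}{dt}|\tilde\psi|&\le\gamma(-cm+CW+|\alpha|),\\
\dot W&\le-W/4+C\gamma(m+W+|\alpha|).
\end{align*}
Fix $\gamma$ small, and let constants depend on it too. Then $Y=|\tilde\psi|+\sqrt\gamma\,W$ satisfies
\begin{equation}\label{eq:Y}
\dot Y\le-c\min\{Y,1\}+C|\alpha| .
\end{equation}

\emph{Step 5: the outer loop.} For a vector signal write $\|a\|=\max_i\limsup_{t\to\infty}|a_i(t)|$. Put
\[
u=-\tilde\psi/\gamma,\qquad w=\dot z-u,\qquad S=\dot z+\varepsilon^2\tanh z .
\]
Then $w=-\xi-\bar\psi/\gamma$, so $\dot w=-\alpha=-\varepsilon\tanh S$. For small $\varepsilon$, (\ref{eq:Y}) gives $\|Y\|\le C\|\alpha\|$. Hence
\begin{equation}\label{eq:u}
\|u\|\le C_2\varepsilon\min\{\|S\|,1\},
\end{equation}
with $C_2$ independent of $\varepsilon$.

We use the following scalar fact three times. If $\dot a=-b\tanh(a+d_1)+d_2$ with a constant $b>\|d_2\|$, then
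\[
\|a\|\le\|d_1\|+\operatorname{artanh}(\|d_2\|/b).
\]
Indeed, above any larger level, $|a|$ eventually decreases at a fixed rate.

First, the equation for $w$ gives $\|w\|\le\|u\|+\varepsilon^2$. So $\|\dot z\|\le1$ for small $\varepsilon$, and $\|S\|$ is finite. Second, each component of $a=S-u$ obeys
\[
\dot a=-\varepsilon\tanh(a+u)+\varepsilon^2\operatorname{sech}^2(z)\,\dot z .
\]
So $\|S\|\le2\|u\|+2\varepsilon\|\dot z\|$ when $\varepsilon\le1/2$. Third, $\dot z=-\varepsilon^2\tanh z+S$ gives $\varepsilon^2\|\tanh z\|\le\|S\|$, which is trivial if $\|S\|\ge\varepsilon^2$. Thus $\|\dot z\|\le2\|S\|$.

Combining these with (\ref{eq:u}) gives $\|S\|\le(2C_2+4)\varepsilon\|S\|$. For small $\varepsilon$ this forces $S\to0$. Then $z,\dot z,w$ and $Y$ tend to zero. The solution converges to the equilibrium
\[
z=\dot z=0,\quad v_a=0,\quad\theta=\bar\theta(\bar\psi),\quad\xi=-\bar\psi/\gamma .
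\]

\emph{Step 6: exponential stability.} Near this equilibrium, $(e,s,\tilde\psi,z,w)$ are coordinates. The first three form a system with input $\alpha$ that does not involve $\varepsilon$. By (\ref{eq:Y}) it is locally exponentially stable for $\alpha=0$, uniformly over $\mathcal P$. Its linearization is therefore Hurwitz, and its transfer matrix $T(\lambda)$ from $\alpha$ to $u$ has norm at most some $C_3$ on $\mathrm{Re}\,\lambda\ge0$.

Suppose the full linearization has an eigenvalue with $\mathrm{Re}\,\lambda\ge0$. Its eigenvector satisfies
\[
\lambda z=w+T(\lambda)\alpha,\quad\lambda w=-\alpha,\quad\alpha=\varepsilon(\lambda+\varepsilon^2)z .
\]
Here $z\ne0$, since otherwise every component vanishes. Eliminating $w$ and $\alpha$ gives
\[
(\lambda^2+\varepsilon\lambda+\varepsilon^3)z=\varepsilon\lambda(\lambda+\varepsilon^2)T(\lambda)z .
\]
For $\varepsilon\le1/4$ the polynomial on the left is $(\lambda+r_1)(\lambda+r_2)$, with real $r_1,r_2\ge\varepsilon^2$. Its modulus is positive and at least $|\lambda(\lambda+\varepsilon^2)|$. Hence $1\le\varepsilon C_3$, which is false for small $\varepsilon$. The equilibrium is therefore locally exponentially stable. \hfill$\blacksquare$

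\end{document}
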